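# Asymptotically Exact Inference for the Divide-and-Conquer Estimator under Feedback of Unknown Form

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alaya (2026) shows that averaging OLS over $h+1$ interleaved subsamples removes the bias caused by $h$-period feedback when the number of regressors $K$ is proportional to the sample size $T$. The accompanying inference is conservative and requires independent errors and linear feedback. We construct a standard error that makes the $t$-statistic of this estimator asymptotically standard normal with no model for the feedback. Each error must have mean zero given the regressors of its own subsample and all data outside a known window of at most polylogarithmic length. We also assume light error tails, conditioning and leverage bounds on the design, and a nondegeneracy condition, which is needed for exactness but not for validity. For geometrically mixing sub-Gaussian regressors with bounded conditional densities and a bounded coefficient vector, the design conditions hold whenever $\limsup K/T<1/(h+1)$. The general standard error is randomised and converges slowly. With at least $2h+1$ subsamples and a window containing no past periods, ordinary leave-one-out variance estimates suffice. Doubling the subsample variances, which is enough under linear feedback, can give coverage near zero under nonlinear feedback.

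## 1 Introduction

In a time-series regression, today's error usually affects tomorrow's regressors. Mikusheva and Sølvsten (2025) show that such feedback can make OLS inconsistent when $K$ is proportional to $T$. If the feedback stops after $h$ periods, the Divide-and-Conquer (DaC) estimator of Alaya (2026) avoids the problem. It runs OLS on each of $h+1$ interleaved subsamples and averages the results. Its unbiasedness does not depend on the form of the feedback.

The available inference does depend on it. Alaya (2026) assumes that the errors are independent and that each regressor vector is a non-random vector plus $\sum_{l\le h}\alpha_l\varepsilon_{t-l}$. Even then the subsample estimators are correlated, and the correlations depend on the unknown $\alpha_l$. The proposed interval therefore uses an upper bound on the variance, and that paper leaves open how tight an estimable bound can be.

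We show that no bound is needed and that the feedback need not be modelled. It may be nonlinear, vary over time and act on all $K$ directions of the regressor space. The errors may be heteroskedastic and, within a short known window, serially correlated. The general theorems assume neither stationarity nor mixing. They use a conditional mean restriction, light error tails, and conditioning and leverage bounds on the design. These assumptions are weaker than those of Alaya (2026) on dependence, and stronger on tails and leverage.

The argument has two parts. First, unless the estimator is superconsistent, its error divided by an explicit random normaliser is asymptotically standard normal (Theorem 1). The normaliser is not required to converge. Second, the normaliser can be estimated (Theorem 2). This is the main difficulty. The normaliser contains a term $q'\beta$ in which $q$ depends on the whole sample, while $\beta$ cannot in general be estimated consistently. We approximate $q$ by a polynomial in the data and estimate that polynomial without bias from a vanishing random fraction of the observations. The other observations then supply an estimate of $\beta$ that is correctly centred given the estimate of $q$.

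Three further results follow.

- With at least $2h+1$ subsamples and errors that are unpredictable from the past, the covariances vanish and a closed-form standard error is available (Theorem 3).
- The design conditions hold for a class of mixing sub-Gaussian regressors on the whole range $\limsup K/T<1/(h+1)$ (Theorem 4). If the errors are also mixing and $K=o(T/\log T)$, no finite horizon is required (Corollary 1).
- The variance bound that is valid under linear feedback can fail by an arbitrarily large factor under nonlinear feedback (Proposition 2).

The closest work is Alaya (2026). The corrected estimator of Mikusheva and Sølvsten (2025) also relies on linear feedback. Mikusheva, Sølvsten and Jing (2025) allow general exclusion restrictions for the regressor of interest, with independent clusters and non-random controls. Lahiry and Tieplova (2026) treat Gaussian autoregressive designs that are independent of the errors.

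A second strand concerns variance estimation with many regressors. Cattaneo, Jansson and Newey (2018), Kline, Saggio and Sølvsten (2020), Jochmans (2022) and Anatolyev and Sølvsten (2023) condition on the design, which feedback rules out. We borrow from the last three the device of multiplying an outcome by a leave-out quantity. Covariances between folds also arise in cross-fitting; see Jiang, Mukherjee, Sen and Sur (2022) and Fava (2026).

Our tools have precedents. Randomly normalised limit theorems for conditionally centred fields are due to Comets and Janžura (1998), who use Stein's method, and to Deb (2025), who allows dense interactions. Theorem 1 is of this type, and its new ingredient is a stability bound for least squares under deletion. Polynomial approximation of an inverse covariance matrix is used for i.i.d. data by Kong and Valiant (2018) and Chen, Liu and Mukherjee (2024). We combine it with inverse-probability sampling (Horvitz and Thompson 1952) and with products of independent unbiased matrix estimates, as in Agarwal, Bullins and Hazan (2017).

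**General notation.** The letters $c$ and $C$ denote positive constants that do not depend on $T$ and may change between occurrences. Everything else may depend on $T$. A sequence is *small* if it is $o(\log^{-C}T)$ for every $C$, and *negligible* if it is $o(T^{-C})$ for every $C$. An event holds *with high probability* (w.h.p.) if its probability is $1-O(1/T)$. We write $z_{1-\alpha/2}$ for the standard normal quantile.

**Matrix notation.** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_\infty$ the largest absolute entry of a vector. Index sets used as subscripts select subvectors and submatrices. The inverse of a singular matrix is read as its Moore–Penrose inverse.

## 2 The estimator and its normaliser

The model is

$$y_t=x_t'\beta+\varepsilon_t,\qquad t=1,\dots,T,$$

or $y=\mathbf X\beta+\varepsilon$, with $x_t\in\mathbb R^K$. The target is $\theta=r'\beta$, where $r$ and $\beta$ are non-random and $\|r\|=1$.

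Let $T=mn$. For $v=1,\dots,m$, subsample $v$ is $I_v=\{t:t\equiv v \bmod m\}$. Its design matrix is $\mathbf X_{(v)}$ and its OLS estimator is $\hat\beta_{(v)}$. Period $t$ belongs to subsample $u(t)$. For a set $J$ of periods, put

$$\mathbf S_{(v),-J}=\frac1n\sum_{t\in I_v\setminus J}x_tx_t',\qquad \mathbf S_{(v)}=\mathbf S_{(v),-\emptyset}.$$

The DaC estimator is

$$\hat\theta=\frac1m\sum_{v=1}^m r'\hat\beta_{(v)}=\sum_t w_ty_t,\qquad w_t=\frac1T\,r'\mathbf S_{(u(t))}^{-1}x_t .$$

Alaya (2026) takes $m=h+1$.

For known integers $g,h\ge0$, the *window* of period $t$ is $N_t=\{t-g,\dots,t+h\}\cap\{1,\dots,T\}$. Let $\mathcal G_t$ be the $\sigma$-field generated by $\mathbf X_{(u(t))}$ and all $(x_s,\varepsilon_s)$ with $s\notin N_t$.

**Assumption *Window Exogeneity*.** *We have $m,g,h\le\log^CT$, and $\max_t\mathbb E\big|\mathbb E[\varepsilon_t\mid\mathcal G_t]\big|$ is negligible.*

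In the leading case,

$$x_t=\phi_t(\xi,\varepsilon_{t-1},\dots,\varepsilon_{t-h}),$$

where the functions $\phi_t$ and the random element $\xi$ are arbitrary, and the errors are independent and centred given $\xi$. Then $\mathbb E[\varepsilon_t\mid\mathcal G_t]=0$ for $g=0$ and any $m\ge h+1$. This includes the linear model of Alaya (2026). Taking $g,h>0$ allows nearby errors to be correlated. The case $m=1$ is OLS under strict exogeneity.

Let $\hat\theta_{-t}$ be the DaC estimator computed without the periods in $N_t$. Define

$$D_t=\hat\theta-\hat\theta_{-t},\qquad V=\sum_t w_t\varepsilon_tD_t. \tag{1}$$

Both $w_t$ and $\hat\theta_{-t}$ are $\mathcal G_t$-measurable. If the errors are exactly centred and the moments exist, it follows that $\mathbb E[V]=\mathbb E[(\hat\theta-\theta)^2]$. Thus $V$ accounts for all covariances between subsamples.

The differences $D_t$ have a closed form. Let $\mathbf Z$ be the $T\times mK$ matrix of regressors interacted with subsample indicators. Let $\mathbf M$ be its annihilator, so that $\hat\varepsilon=\mathbf My$ stacks the subsample residuals. Let $\mathbf Q_t$ be the $T\times T$ matrix with $(\mathbf M_{N_tN_t})^{-1}$ in block $N_t\times N_t$ and zeros elsewhere. Then $D_t=w'\mathbf Q_t\hat\varepsilon$ whenever the reduced design has full rank.

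## 3 Asymptotic theory

**Assumption *Light Tails*.** *$\max_t\mathbb E\exp(c|\varepsilon_t|^c)\le C$.*

**Assumption *Bounds*.** *W.h.p., $\lambda_{\max}(\mathbf S_{(v)})\le C$ and $\lambda_{\min}(\mathbf S_{(v),-(N_s\cup N_t)})\ge c$ for all $v,s,t$.*

When $g=0$ and $m>h$, the lower bound removes at most two observations from each subsample. Leverages above one half are allowed.

**Assumption *No Influential Observations*.** *There is a small sequence $\rho$ such that, w.h.p., $\sqrt T\|w\|_\infty\le\rho$ and $\|\mathbf X\beta\|_\infty\le\log^CT$.*

**Assumption *Nondegeneracy*.** *For some $C$, $\mathbb P[\sqrt T|\hat\theta-\theta|\le\log^{-C}T]\to0$.*

The last assumption excludes only superconsistency. Under *Bounds*, it holds if each error contains an additive Gaussian component, with variance at least $c$, that is independent of everything else.

**Theorem 1 (Asymptotic normality).** *Suppose Assumptions* Window Exogeneity, Light Tails, Bounds *and* No Influential Observations *hold. Then $T|V|\le\log^CT$ w.h.p. Let $\tilde V$ be any random variable such that $T|\tilde V-V|$ is bounded by a small sequence with probability tending to one.*

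*(i) Under Assumption* Nondegeneracy, *$\mathbb P[\tilde V>0]\to1$ and*
$$(\hat\theta-\theta)\big/\sqrt{\tilde V}\ \xrightarrow{d}\ N(0,1).$$

*(ii) With or without that assumption, for every $\alpha\in(0,1)$,*
$$\liminf_{T\to\infty}\ \mathbb P\Big[|\hat\theta-\theta|\le z_{1-\alpha/2}\max\{\tilde V,(T\log T)^{-1}\}^{1/2}\Big]\ge1-\alpha .$$

It remains to find a feasible $\tilde V$. With $a_t=w_tD_t$ and $q=\mathbf X'a$,

$$V=a'y-q'\beta. \tag{2}$$

Only $\beta$ is unknown. However, $q$ depends on the same errors as any estimator of $\beta$, so plugging in an estimator need not work. The following construction separates the two.

Let $k=\lceil(\log T)^{1/4}\rceil$ and $\boldsymbol\Gamma=\mathbf Z\mathbf Z'/(n\sqrt k)$. A *mask* $\boldsymbol\Xi$ is a $T\times T$ diagonal matrix, independent of the data, with i.i.d. diagonal entries. Each entry equals $e^{2k}$ with probability $e^{-2k}$ and is zero otherwise. Define

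$$\mathbf B_0=\mathbf I,\qquad \mathbf B_j=(\mathbf I-\boldsymbol\Xi_1\boldsymbol\Gamma\boldsymbol\Xi_2)\cdots(\mathbf I-\boldsymbol\Xi_{2j-1}\boldsymbol\Gamma\boldsymbol\Xi_{2j}).$$

Given the data, $\mathbf B_j$ has mean $(\mathbf I-\boldsymbol\Gamma)^j$, which approaches $\mathbf M$ as $j$ grows. Below, every occurrence of $\boldsymbol\Xi$ or $\mathbf B_j$ uses new independent masks. One *draw* has three steps.

1. Compute
$$w^*=\frac1{T\sqrt k}\sum_{j=0}^{k-1}\mathbf B_j\boldsymbol\Xi\mathbf Xr,\qquad \varepsilon^*=\mathbf B_{k^2}\boldsymbol\Xi y .$$
Also compute a second copy $w^{**}$ of $w^*$, and copies $\mathbf M^{(1)},\dots,\mathbf M^{(k-1)}$ of $\mathbf B_k$.

2. Let $\mathbf Q_t^*$ have $\sum_{j=0}^{k-1}\prod_{i=1}^j(\mathbf I-\mathbf M^{(i)}_{N_tN_t})$ in block $N_t\times N_t$ and zeros elsewhere. Put $a_t^*=w_t^*\,(w^{**})'\mathbf Q_t^*\varepsilon^*$ and $q^*=\mathbf X'a^*$.

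3. Let $H$ be the set of periods at which some mask of this draw is non-zero. Let $\hat\beta^*$ be OLS on the periods $t\in I_1$ with $N_t\cap H=\emptyset$.

From $R=\lceil\sqrt T\rceil$ independent draws, set

$$\hat V=a'y-\frac1R\sum_{i=1}^R (q_i^*)'\hat\beta_i^*. \tag{3}$$

The procedure runs in polynomial time and uses no unknown constant. It requires the design to tolerate random thinning.

**Assumption *Thinning*.**

*(i) W.h.p., $|x_t'\mathbf S_{(u(t))}^jb|\le(\log T)^{C(j+1)}$ for all $t$, all $j\ge0$ and $b\in\{r,\beta\}$.*

*(ii) Let $H_0$ contain each period with probability $e^{-k}$, independently across periods and of the data. Let $J=\{t:N_t\cap H_0\ne\emptyset\}$. Then $\lambda_{\min}(\mathbf S_{(1),-J})\ge c$ w.h.p.*

Part (i) extends the usual bounds on leverage and fitted values to powers of the Gram matrix. Together with *Bounds*, it implies *No Influential Observations* (Lemma 4). Part (ii) says that the design survives the loss of a vanishing random fraction of its rows. It excludes designs with many indicators for groups of bounded size.

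**Theorem 2 (Exact inference under feedback of unknown form).** *Under Assumptions* Window Exogeneity, Light Tails, Bounds *and* Thinning,
$$\mathbb P\Big[T|\hat V-V|\le\exp\{-c(\log T)^{1/8}\}\Big]\to1 .$$
*Conclusions (i) and (ii) of Theorem 1 hold with $\tilde V=\hat V$.*

Theorem 2 shows that asymptotically exact inference is possible for the original estimator with $m=h+1$. Its tuning sequences are chosen for the proof, and we make no claim about its accuracy at usual sample sizes.

If the sample is large enough for more subsamples, a much simpler procedure works. Let $g=0$. The windows of subsample $v$ then meet only subsamples $v,\dots,v+h$, modulo $m$. For $m\ge2h+1$, no two subsamples can each feed into the other. This removes their covariance, so we may add up the leave-one-out estimates of Kline, Saggio and Sølvsten (2020) and Jochmans (2022):

$$\acute V=\sum_t w_t^2\,y_t\,\hat\varepsilon_t/\mathbf M_{tt}.$$

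**Theorem 3 (Exact inference with $2h+1$ subsamples).** *Suppose the assumptions of Theorem 1 hold with $g=0$ and $m\ge2h+1$. Then $T|\acute V-V|\le\rho\log^CT$ w.h.p., and conclusions (i) and (ii) of Theorem 1 hold with $\tilde V=\acute V$.*

## 4 Examples

### 4.1 Random regressors

Alaya (2026) treats the exogenous part of the regressors as fixed because leverage conditions had not been verified for dependent designs. We verify ours.

Call a process *geometrically mixing* if, for all $t$ and $j$, the joint law of its values up to $t$ and its values from $t+j$ onwards is within $T^Ce^{-cj}$ of the product law in total variation.

**Assumption *Mixing Regressors*.**

*(i) The process $(x_t)$ is geometrically mixing.*

*(ii) $\|\mathbb Ex_t\|\le C$, and $\mathbb P[|b_1'(\mathbf X-\mathbb E\mathbf X)b_2|>s]\le2e^{-cs^2}$ for all unit vectors $b_1,b_2$ and all $s>0$.*

*(iii) Either $x_t=z_t$ for all $t$, or $x_t=(1,z_t')'$ for all $t$. For every unit vector $b$, the conditional density of $b'z_t$ given $x_{t-m},x_{t-2m},\dots$ is at most $C$.*

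**Theorem 4 (Primitive conditions).** *Suppose $m,g,h\le\log^CT$, $\|\beta\|\le\log^CT$ and $\limsup Km/T<1$. Then Assumption* Mixing Regressors *implies Assumptions* Bounds *and* Thinning.

For example, let $\tilde x_t$ be a centred stationary Gaussian VAR(1). Let its coefficient matrix have norm at most $1-c$ and its innovation covariance have eigenvalues in $[c,C]$. Let the errors be independent, centred, uniformly sub-Gaussian and independent of $(\tilde x_t)$. For fixed $h$, put

$$x_t=\boldsymbol\Psi_t(\varepsilon_{t-1},\dots,\varepsilon_{t-h})\,\tilde x_t+\phi_t(\varepsilon_{t-1},\dots,\varepsilon_{t-h}).$$

Here $\boldsymbol\Psi_t$ has singular values in $[c,C]$ and $\|\phi_t\|\le C(1+\sum_l|\varepsilon_{t-l}|)$. Past errors may thus rotate and rescale the entire regressor vector. For bounded $\|\beta\|$, Theorem 2 applies with $m=h+1$ whenever $\limsup K/T<1/(h+1)$.

Lagged dependent variables generate feedback with no finite horizon. They are covered at the cost of a logarithm.

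**Corollary 1 (Infinite horizon).** *Suppose the conditions of Theorem 4, including Assumption* Mixing Regressors, *hold with $m/\log T\to\infty$ and $g=h=m-1$. Suppose also that $(x_t,\varepsilon_t)$ is geometrically mixing, that $\mathbb E[\varepsilon_t\mid x_t]=0$, and that Assumption* Light Tails *holds. Then the conclusions of Theorem 2 hold.*

The restrictions on the size of $m$ can be met whenever $K=o(T/\log T)$.

### 4.2 Linear feedback

Theorem 2 also covers a non-random exogenous part.

**Proposition 1.** *Let $h$ be fixed, $g=0$, $m=h+1$ and $\limsup K/T<1/(h+1)$. Let $x_t=\tilde x_t+\sum_{l=1}^h\alpha_l\varepsilon_{t-l}$, with non-random $\tilde x_t$ and $\alpha_l$ and $\|\alpha_l\|\le C$. Let $\varepsilon_{1-h},\dots,\varepsilon_T$ be independent and centred, with variances at least $c$ and light tails. Suppose the $\tilde x_t$ satisfy Assumptions* Bounds *and* Thinning, *with $b$ ranging over $\{r,\beta,\alpha_1,\dots,\alpha_h\}$. Then the assumptions of Theorem 2 hold.*

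If the assumptions of Theorem 2 of Alaya (2026) also hold, that theorem and Lemma 7 of the same paper give *Nondegeneracy*. The conservative interval can then be replaced by an asymptotically exact one, without estimating the $\alpha_l$.

### 4.3 Failure of the conservative bound

The bound of Alaya (2026) multiplies the sum of the subsample variances by at most two. This factor is specific to the linear model.

**Proposition 2.** *For each $h\ge1$ there is a sequence of models with i.i.d. errors and $K(h+1)/T\to1/4$ that has the following properties. It satisfies Assumption* Nondegeneracy *and the assumptions of Theorem 2 with $g=0$ and $m=h+1$. The interval*
$$\hat\theta\pm\frac{z_{1-\alpha/2}}m\Big(2\sum_v\operatorname{Var}\big(r'\hat\beta_{(v)}\mid\mathbf X_{(v)}\big)\Big)^{1/2}$$
*has asymptotic coverage at most $C_\alpha h^{-1/3}$, where $C_\alpha$ depends only on $\alpha$.*

## 5 Conclusion

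Under light tails and regularity conditions on the design, a conditional mean restriction outside a short window is enough for valid inference with the DaC estimator. The inference is asymptotically exact unless the estimator is superconsistent, and the feedback need not be specified or estimated. With $2h+1$ subsamples and errors that are unpredictable from the past, the standard error has a closed form. Whether an equally simple standard error exists for $h+1$ subsamples remains open.

## A Proofs

Throughout, $T$ is large. We write $A\lesssim B$ if $|A|\le B\log^CT$, uniformly over all indices. Each window has $\lesssim1$ elements and meets $\lesssim1$ other windows.

### A.1 Preliminary lemmas

**Lemma 1 (Linear forms).** *Let Assumptions* Window Exogeneity *and* Light Tails *hold. Let $\mathcal A$ be a non-random set of periods and $\mathcal H$ a $\sigma$-field contained in $\mathcal G_t$ for every $t\in\mathcal A$. Let $b=(b_t)_{t\in\mathcal A}$ be $\mathcal H$-measurable. Then*
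$$\|\varepsilon\|_\infty\lesssim1,\qquad \sum_{t\in\mathcal A}b_t\varepsilon_t\lesssim\|b\|,$$
*outside an event whose probability is negligible uniformly in $\mathcal A$, $\mathcal H$ and $b$.*

*Proof.* By *Light Tails*, there is $L=\log^CT$ for which $\max_t\mathbb E[|\varepsilon_t|1\{|\varepsilon_t|>L\}]$ is negligible. This gives the first claim.

Normalise so that $\|b\|\le1$, and put $\tilde\varepsilon_t=\varepsilon_t1\{|\varepsilon_t|\le L\}$. Split $\mathcal A$ into residue classes modulo $g+1$. Within a class, let $\mathcal H_t$ be generated by $\mathcal H$ and the earlier errors of that class. Then $\mathcal H_t\subset\mathcal G_t$, so $\nu_t=\mathbb E[\tilde\varepsilon_t\mid\mathcal H_t]$ has negligible $L^1$ norm.

By Azuma's inequality conditional on $\mathcal H$, the sum of $b_t(\tilde\varepsilon_t-\nu_t)$ over the class exceeds $2L\log T$ in absolute value with probability at most $2e^{-(\log T)^2/2}$. Outside a further event of negligible probability, $\tilde\varepsilon=\varepsilon$ and $\sum_t|\nu_t|\le1$. Summing over classes proves the lemma. ∎

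Row $t$ of $\mathbf M$ is supported on $I_{u(t)}$, is a function of $\mathbf X_{(u(t))}$, and has norm at most one. By Lemma 1 there is therefore an event $\Omega_0$ of high probability on which the inequalities of *Bounds* hold and $\|\varepsilon\|_\infty+\|\hat\varepsilon\|_\infty\lesssim1$. On $\Omega_0$,

$$c\le T\|w\|^2\le C,\qquad \lambda_{\min}(\mathbf M_{JJ})\ge c\quad\text{for }J=N_s\cup N_t. \tag{4}$$

For the second bound, note that the non-zero eigenvalues of $\mathbf I-\mathbf M_{JJ}$ are those of $\mathbf I-(\mathbf Z'\mathbf Z)^{-1/2}\mathbf Z_{-J}'\mathbf Z_{-J}(\mathbf Z'\mathbf Z)^{-1/2}$, where $\mathbf Z_{-J}$ omits the rows in $J$.

Put $\omega=\sqrt Tw$ and

$$W=\omega'\varepsilon,\qquad U=\sum_s\omega_s\varepsilon_s\,\omega'\mathbf Q_s\hat\varepsilon .$$

On $\Omega_0$ we have $W=\sqrt T(\hat\theta-\theta)$ and $U=TV$.

A superscript $t$ marks a quantity computed without the periods in $N_t$ and padded with zeros. Deleting periods is equivalent to adding their indicators as regressors. Hence, on $\Omega_0$,

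$$\mathbf M^t=\mathbf M-\mathbf M\mathbf Q_t\mathbf M,\qquad \omega^t=\omega-\mathbf M\mathbf Q_t\omega,\qquad \hat\varepsilon^t=\hat\varepsilon-\mathbf M\mathbf Q_t\hat\varepsilon. \tag{5}$$

Define the $\mathcal G_t$-measurable variables

$$W_t=(\omega^t)'\varepsilon,\qquad U_t=\sum_{s:\,N_s\cap N_t=\emptyset}\omega_s^t\varepsilon_s\,(\omega^t)'\mathbf Q_s^t\hat\varepsilon^t .$$

Let $\Omega$ be the intersection of $\Omega_0$ with the event in *No Influential Observations*.

**Lemma 2 (Stability under deletion).** *On $\Omega$,*
$$U\lesssim1,\qquad\sum_t(W-W_t)^2\lesssim1,\qquad\sum_t(U-U_t)^2\lesssim\rho^2 .$$

*Proof.* Let $\kappa_s=\|\omega_{N_s}\|$ and $\mu_{st}=\|\mathbf M_{N_sN_t}\|_F$. Then

$$\sum_s\kappa_s^2\lesssim1,\qquad\max_s\kappa_s\lesssim\rho,\qquad\sum_s\mu_{st}^2\lesssim1 .$$

By (4) and (5), $W-W_t=\omega'\mathbf Q_t\hat\varepsilon\lesssim\kappa_t$. This gives the first two claims.

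Fix $t$, and write $\Delta_1=\omega^t-\omega$ and $\Delta_2=\hat\varepsilon^t-\hat\varepsilon$. By (5),

$$\|(\Delta_1)_{N_s}\|\lesssim\mu_{st}\kappa_t,\qquad\|(\Delta_2)_{N_s}\|\lesssim\mu_{st}.$$

If $N_s\cap N_t=\emptyset$, then $\mathbf M^t_{N_sN_s}$ is a Schur complement in $\mathbf M_{JJ}$. By (4) its eigenvalues are at least $c$, so $\|\mathbf Q_s^t-\mathbf Q_s\|\lesssim\mu_{st}^2$.

For every $s$, define the linear term

$$\ell_{st}=\varepsilon_s\big[(\Delta_1)_s\,\omega'\mathbf Q_s\hat\varepsilon+\omega_s\Delta_1'\mathbf Q_s\hat\varepsilon+\omega_s\,\omega'\mathbf Q_s\Delta_2\big].$$

Suppose the two windows are disjoint. The contribution of $s$ to $U_t-U$ is then $\ell_{st}$ plus terms that contain $\mathbf Q_s^t-\mathbf Q_s$ or at least two factors $\Delta$. Those terms are $\lesssim\mu_{st}^2(\kappa_s^2+\kappa_t^2)$. If the windows overlap, both the contribution of $s$ and $\ell_{st}$ are $\lesssim\kappa_s^2+\kappa_t^2$. With $\pi_{st}=\mu_{st}^2+1\{N_s\cap N_t\neq\emptyset\}$, we obtain

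$$U_t-U-\sum_s\ell_{st}\lesssim\sum_s\pi_{st}(\kappa_s^2+\kappa_t^2).$$

The symmetric matrix $(\pi_{st})$ has row sums $\lesssim1$, and hence norm $\lesssim1$. The sum over $t$ of the squared right-hand side is therefore $\lesssim\sum_s\kappa_s^4\lesssim\rho^2$.

Next, $\sum_s\ell_{st}=b_1'\Delta_1+b_2'\Delta_2$, where

$$b_1=\sum_s\varepsilon_s\big[(\omega'\mathbf Q_s\hat\varepsilon)e_s+\omega_s\mathbf Q_s\hat\varepsilon\big],\qquad b_2=\sum_s\varepsilon_s\omega_s\mathbf Q_s\omega,$$

and $e_s$ is the $s$th basis vector. Neither vector depends on $t$. Their $s$th summands are supported on $N_s$ and have norms $\lesssim\kappa_s$ and $\lesssim\kappa_s^2$. Thus $\|b_1\|\lesssim1$ and $\|b_2\|\lesssim\rho$. By (5),

$$\sum_s\ell_{st}\lesssim\rho\,\|(\mathbf Mb_1)_{N_t}\|+\|(\mathbf Mb_2)_{N_t}\| .$$

Squaring and summing over $t$ again gives $\lesssim\rho^2$. ∎

### A.2 Asymptotic normality

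**Lemma 3 (Stein identity).** *Let the assumptions of Theorem 1 hold. Let $F:\mathbb R^2\to\mathbb R$ be non-random, with $F,\partial_1F,\partial_1^2F,\partial_2F\lesssim1$ uniformly. Then*
$$\mathbb E\big[1_\Omega\{WF(W,U)-U\,\partial_1F(W,U)\}\big]\lesssim\rho .$$

*Proof.* Let $\xi_t=\omega_t1\{|\omega_t|\le\rho\}\varepsilon_t$. The weight and $F(W_t,U_t)$ are $\mathcal G_t$-measurable. *Window Exogeneity* therefore gives $\sum_t\mathbb E[\xi_tF(W_t,U_t)]\lesssim\rho$. Since $\mathbb P[\Omega^c]=O(1/T)$, *Light Tails* gives $\mathbb E[1_{\Omega^c}|\varepsilon_t|]\lesssim1/T$. Hence

$$\mathbb E\Big[1_\Omega\sum_t\xi_tF(W_t,U_t)\Big]\lesssim\rho. \tag{6}$$

On $\Omega$ we have $\sum_t\xi_t=W$ and $\sum_t\xi_t(W-W_t)=U$. By Taylor's theorem,

$$WF(W,U)-U\partial_1F(W,U)-\sum_t\xi_tF(W_t,U_t)\lesssim\sum_t|\xi_t|\big\{(W-W_t)^2+|U-U_t|\big\}.$$

Also $\|\xi\|_\infty\lesssim\rho$ and $\|\xi\|\lesssim1$ on $\Omega$. By Lemma 2 and the Cauchy–Schwarz inequality, the right-hand side is $\lesssim\rho$. Combine this with (6). ∎

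*Proof of Theorem 1.* The bound on $V$ is in Lemma 2. Let $\eta=\log^{-A}T$ for a constant $A>0$. Fix a smooth function $\psi:\mathbb R\to[0,1]$ equal to zero on $(-\infty,1]$ and to one on $[2,\infty)$.

Let $\varphi$ be bounded with a bounded continuous derivative, and let $Z\sim N(0,1)$. The equation $f'(x)-xf(x)=\varphi(x)-\mathbb E\varphi(Z)$ has a solution with $f,f',f''$ bounded (Chen, Goldstein and Shao 2011, Lemma 2.4). Differentiating the equation shows that $xf'(x)$ is also bounded. Lemma 3 therefore applies to

$$F(x,u)=\psi(u/\eta)\,u^{-1/2}f(x/\sqrt u),$$

and yields

$$\mathbb E\big[\psi(U/\eta)\{\varphi(W/\sqrt U)-\mathbb E\varphi(Z)\}\big]\to0. \tag{7}$$

Next put $\chi(u)=1-\psi(u/(2\eta))$, and apply Lemma 3 to $F(x,u)=\chi(u)\,\eta^{-1/2}\tanh(x/\sqrt\eta)$. Here $u\,\partial_1F\le4$ everywhere, so

$$\mathbb E\big[1_\Omega\,\chi(U)\,(W/\sqrt\eta)\tanh(W/\sqrt\eta)\big]\le4+o(1).$$

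Markov's inequality gives

$$\mathbb P\big[U\le2\eta,\ |W|>\eta^{1/4}\big]\to0. \tag{8}$$

(i) By *Nondegeneracy*, we can choose $A$ so that $\mathbb P[|W|\le\eta^{1/4}]\to0$. By (8), $\mathbb P[U>2\eta]\to1$. Then (7) gives $W/\sqrt U\xrightarrow{d}N(0,1)$. Finally $T\tilde V-U=o_p(\eta)$, so $T\tilde V/U\xrightarrow{p}1$.

(ii) Take $A=4$. Non-coverage requires $|W|>z_{1-\alpha/2}/\sqrt{\log T}$, which exceeds $\eta^{1/4}$. By (8), non-coverage with $U\le2\eta$ has vanishing probability. Fix $0<z<z_{1-\alpha/2}$. Up to an event of vanishing probability, non-coverage with $U>2\eta$ implies $|W|/\sqrt U>z$. By (7), its limiting probability is at most $\mathbb E\varphi(Z)$ for every admissible $\varphi\ge1\{|x|>z\}$. Taking the infimum over $\varphi$ and $z$ gives $\alpha$. ∎

### A.3 Estimating the normaliser

Lemmas 4 and 5 use the assumptions of Theorem 2. On $\Omega_0$, the non-zero eigenvalues of $\boldsymbol\Gamma$ lie in $[c/\sqrt k,C/\sqrt k]\subset(0,1]$. Also

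$$(\boldsymbol\Gamma^j\mathbf Xb)_t=k^{-j/2}x_t'\mathbf S^j_{(u(t))}b .$$

Apply *Thinning*(i) to these entries, and Lemma 1 to the entries of $\boldsymbol\Gamma^j\varepsilon$. We obtain an event $\Omega_1\subset\Omega_0$ of high probability on which

$$\|\boldsymbol\Gamma^jb\|_\infty\le(\log T)^{C(j+1)}\qquad\text{for }0\le j\le k^2,\ \ b\in\{\mathbf Xr,\mathbf X\beta,y\}. \tag{9}$$

Let $\mathbb E^*$ denote expectation over the masks. The masks are independent and have mean $\mathbf I$. Hence $\mathbb E^*a_t^*=\bar a_t:=\bar w_t\,\bar w'\bar{\mathbf Q}_t\bar\varepsilon$, where

$$\bar w=\frac1{T\sqrt k}\sum_{j<k}(\mathbf I-\boldsymbol\Gamma)^j\mathbf Xr,\qquad\bar\varepsilon=(\mathbf I-\boldsymbol\Gamma)^{k^2}y,\qquad\bar{\mathbf M}=(\mathbf I-\boldsymbol\Gamma)^k,$$

and the non-zero block of $\bar{\mathbf Q}_t$ is $\sum_{j<k}(\mathbf I-\bar{\mathbf M}_{N_tN_t})^j$.

**Lemma 4 (Polynomial approximation).** *Let $\tau=e^{-c\sqrt k}$ for a sufficiently small $c$. On $\Omega_1$,*
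$$\sqrt T\|w\|_\infty\lesssim\tau,\qquad T(a-\bar a)'\mathbf X\beta\lesssim\tau .$$
*In particular, Assumption* No Influential Observations *holds.*

*Proof.* We have $\boldsymbol\Gamma w=\mathbf Xr/(T\sqrt k)$, so $w-\bar w=(\mathbf I-\boldsymbol\Gamma)^kw$. The vector $w$ lies in the range of $\boldsymbol\Gamma$, and $\mathbf M$ projects on its kernel. Therefore

$$\|w-\bar w\|\le\tau\|w\|,\qquad\|\bar{\mathbf M}-\mathbf M\|\le\tau,\qquad\|\bar\varepsilon-\hat\varepsilon\|\le\tau^k\|y\|\lesssim\tau^k\sqrt T .$$

Since $\mathbf M\preceq\bar{\mathbf M}\preceq\mathbf I$, (4) and the geometric series give $\|\bar{\mathbf Q}_t-\mathbf Q_t\|\le C\tau$. By (9) and the binomial theorem, $\|\bar w\|_\infty\le(\log T)^{Ck}/T=T^{-1+o(1)}$. The first claim follows from $\|w\|_\infty\le\|\bar w\|_\infty+\tau\|w\|$.

For the second claim it suffices to bound $\sum_t|a_t-\bar a_t|$, because $\|\mathbf X\beta\|_\infty\lesssim1$. In $a_t=w_t\,w'\mathbf Q_t\hat\varepsilon$, first replace $w$ and $\mathbf Q_t$ by $\bar w$ and $\bar{\mathbf Q}_t$. Since $\|\hat\varepsilon\|_\infty\lesssim1$, the Cauchy–Schwarz inequality bounds the total change by $\lesssim\tau\|w\|^2\lesssim\tau/T$. Then replace $\hat\varepsilon$ by $\bar\varepsilon$. The total change is

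$$\lesssim\|\bar w\|_\infty\|\bar w\|\,\|\bar\varepsilon-\hat\varepsilon\|\lesssim(\tau\log^CT)^k/T\le\tau/T. \qquad ∎$$

**Lemma 5 (Size of one draw).** *Fix the data in $\Omega_1$. Outside a set of masks of negligible probability, $T\|q^*\|\le T^{o(1)}$. Moreover $\mathbb E^*[(T\beta'q^*)^2]\le T^{o(1)}$. Both bounds are uniform on $\Omega_1$.*

*Proof.* Write $\Lambda$ for any bound of the form $\exp(Ck^3)$, which is $T^{o(1)}$. Masks have norm at most $e^{2k}$. Hence $\|\mathbf B_j\|\le e^{Ckj}$ and $\|\mathbf Q_t^*\|\le\Lambda$ for all values of the masks. It also follows that $|\beta'q^*|\le T^C$ always.

Let $b\in\{\mathbf Xr,y\}$ and $j\le k^2$. Write each mask as $\mathbf I+\tilde{\boldsymbol\Xi}$. Then $\mathbf B_j\boldsymbol\Xi b$ is a sum of at most $2\cdot5^j$ terms

$$\pm\boldsymbol\Gamma^{j_0}\tilde{\boldsymbol\Xi}_1\boldsymbol\Gamma^{j_1}\cdots\tilde{\boldsymbol\Xi}_p\boldsymbol\Gamma^{j_p}b,\qquad 0\le p\le2j+1,\quad 0\le j_i\le j .$$

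The centred masks within each term are independent. Every power of $\boldsymbol\Gamma$ has rows of norm at most one. For a fixed vector $b_0$, Hoeffding's inequality therefore gives

$$\|\boldsymbol\Gamma^i\tilde{\boldsymbol\Xi}b_0\|_\infty\le e^{2k}(\log T)\|b_0\|_\infty,$$

except with probability at most $2Te^{-2(\log T)^2}$. Apply this from right to left, starting from (9). Every term then has entries at most $\Lambda$, and the union bound over terms remains negligible.

Thus $\|w^*\|_\infty,\|w^{**}\|_\infty\le\Lambda/T$ and $\|\varepsilon^*\|_\infty\le\Lambda$, so $\|a^*\|_\infty\le\Lambda/T^2$. Since $\|\mathbf X\|\le C\sqrt T$ and $\|\mathbf X\beta\|_\infty\lesssim1$, both $\|q^*\|$ and $|\beta'q^*|$ are at most $\Lambda/T$. On the exceptional set, the bound $T^C$ controls the second moment. ∎

*Proof of Theorem 2.* By (2) and (3),

$$\hat V-V=(a-\bar a)'\mathbf X\beta-\frac1R\sum_i(q_i^*-\mathbb E^*q_i^*)'\beta-\frac1R\sum_i(q_i^*)'(\hat\beta_i^*-\beta).$$

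By Lemma 4, $T$ times the first term is $\lesssim\tau$ on $\Omega_1$. By Lemma 5, $T$ times the second has conditional mean zero and conditional variance at most $T^{-1/2+o(1)}$. It is therefore at most $T^{-1/5}$ in absolute value with probability tending to one.

For the third term, take one draw and condition on its masks. This fixes $H$ and $\mathcal A=\{t\in I_1:N_t\cap H=\emptyset\}$, and leaves the law of the data unchanged.

The quantities $w^*,w^{**},\varepsilon^*$ and $\mathbf Q_t^*$ use only observations in $H$. Moreover $w^*$ is supported on $H$. Hence $q^*$ is a function of the observations in $H$. Let $\mathcal H$ be generated by those observations and $\mathbf X_{(1)}$. Then $\mathcal H\subset\mathcal G_t$ for all $t\in\mathcal A$. When $\mathbf X_{\mathcal A}$ has full rank, Lemma 1 gives, up to negligible probability,

$$(q^*)'(\hat\beta^*-\beta)\lesssim\|q^*\|\,\lambda_{\min}(\mathbf X_{\mathcal A}'\mathbf X_{\mathcal A})^{-1/2}.$$

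A draw uses at most $6k^2$ masks. So $H$ contains each period independently with probability at most $6k^2e^{-2k}\le e^{-k}$, and can be coupled to be a subset of $H_0$. By *Thinning*(ii), the eigenvalue is at least $cn$ w.h.p. Together with Lemma 5,

$$T|(q^*)'(\hat\beta^*-\beta)|\le T^{-1/2+o(1)}\quad\text{w.h.p.}$$

This holds for all $R$ draws with probability $1-O(T^{-1/2})$.

Since $\sqrt k\ge(\log T)^{1/8}$, the stated bound follows. Theorem 1 applies by Lemma 4. ∎

*Proof of Theorem 3.* The periods of a window lie in distinct subsamples, so $\mathbf Q_t$ is diagonal. Consequently

$$T(\acute V-V)=\sum_s\frac{\omega_s^2x_s'\beta}{\mathbf M_{ss}}\hat\varepsilon_s-\sum_{l=1}^h\sum_{s>l}\frac{\omega_{s-l}\varepsilon_{s-l}\omega_s}{\mathbf M_{ss}}\hat\varepsilon_s .$$

Split each sum over $s$ by subsample. Each of the $m(h+1)$ pieces equals $b'\hat\varepsilon=(\mathbf Mb)'\varepsilon$, where $b$ and $\mathbf Mb$ are supported on some $I_v$. On $\Omega$, $\|b\|\lesssim\rho$.

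In the first sum, $\mathbf Mb$ is a function of $\mathbf X_{(v)}$. In the second, it is a function of $\mathbf X_{(v)}$ and the observations of subsample $v-l$. Because $m\ge2h+1$, no window $N_t$ with $t\in I_v$ meets subsample $v-l$. Lemma 1 therefore bounds every piece by $\lesssim\rho$. ∎

### A.4 The examples

We use the following consequence of geometric mixing. The joint law of the value at $t$ and all values at distance at least $j$ from $t$ is within $3T^Ce^{-cj}$ of the product law. To see this, separate the future, separate the past, and then rejoin the past with the future.

**Lemma 6 (Powers of the Gram matrix).** *Suppose $(x_t)$ is geometrically mixing and $\mathbb P[|x_t'b|>\log T]$ is negligible, uniformly in $t$ and unit vectors $b$. Suppose $\|\beta\|\lesssim1$ and $\max_v\|\mathbf S_{(v)}\|\le C$ w.h.p. Then Assumption* Thinning*(i) holds.*

*Proof.* Work on the event $\max_v\|\mathbf S_{(v)}\|\le C$, where $\|x_t\|^2\le Cn$. For $j>\log T$, the bound $C^{j+1}\sqrt T\|b\|$ suffices.

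Let $j\le\log T$. Fix $t$, and put $J=\{s\in I_{u(t)}:|s-t|\le\log^2T\}$, $\mathbf S=\mathbf S_{(u(t))}$ and $\mathbf S_-=\mathbf S_{(u(t)),-J}$. Telescoping gives

$$x_t'\mathbf S^jb=x_t'\mathbf S_-^jb+\sum_{i<j}\sum_{s\in J}\frac{x_t'\mathbf S_-^ix_s}n\,x_s'\mathbf S^{j-1-i}b .$$

By mixing, $|x_t'\mathbf S_-^jb|\le\|\mathbf S_-^jb\|\log T$ for all $t$ and $j\le\log T$, outside an event of negligible probability. Let $\Phi_j=\max_t|x_t'\mathbf S_{(u(t))}^jb|$. Then, for some $C_0\ge1$ and $L=\log^CT$,

$$\Phi_j\le LC_0^j+L\sum_{i<j}C_0^{i+1}\Phi_{j-1-i}.$$

Induction gives $\Phi_j\le(4C_0L)^{j+1}$. ∎

*Proof of Theorem 4.* We use the net argument of Litvak et al. (2005). Condition (ii) and a union bound over $1/4$-nets of the two unit spheres give $\max_v\|\mathbf X_{(v)}\|\le C_0\sqrt n$, outside an event of negligible probability. Lemma 6 then gives *Thinning*(i).

Choose $c_0\in(0,1/2)$ with $K\le(1-2c_0)n$. Fix $I\subset I_v$ with $|I|\ge(1-c_0)n$, and let $b$ be a unit vector. Suppose there is an intercept and the other coordinates of $b$ have norm below a sufficiently small constant. Then the triangle inequality gives $\|\mathbf X_Ib\|\ge\sqrt n/4$.

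For every other $b$, condition (iii) and the chain rule bound the density of $\mathbf X_Ib$ by $C^{|I|}$. The formula for the volume of a ball gives

$$\mathbb P[\|\mathbf X_Ib\|\le2s\sqrt n]\le(Cs)^{|I|},\qquad 0<s<1 .$$

These $b$ have an $(s/C_0)$-net of size at most $(3C_0/s)^K$. So $\|\mathbf X_Ib\|\ge s\sqrt n$ for all of them, except with additional probability $C^ns^{c_0n}$. For a small constant $s$ this is at most $e^{-n}$.

A union bound over subsamples and pairs of windows proves *Bounds*. By Chernoff's bound, the set $J$ in *Thinning*(ii) has $o(n)$ elements except with negligible probability. Conditioning on $J$ proves that part. ∎

*Proof of Corollary 1.* Here $\mathcal G_t$ is generated by $x_t$ and the observations at distance at least $m$. Let $F$ be $\mathcal G_t$-measurable with $|F|\le1$. If $(x_t,\varepsilon_t)$ were independent of those observations, $\mathbb E[\varepsilon_tF]$ would be zero. With $L$ as in Lemma 1, it follows that

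$$|\mathbb E[\varepsilon_tF]|\le6LT^Ce^{-cm}+2\,\mathbb E[|\varepsilon_t|1\{|\varepsilon_t|>L\}],$$

which is negligible. So *Window Exogeneity* holds, and Theorems 4 and 2 apply. ∎

*Proof of Proposition 1.* *Window Exogeneity* follows from independence. Fix a subsample and drop its index. Write $\mathbf X=\tilde{\mathbf X}+\mathbf E\mathbf A'$, where $\mathbf A=(\alpha_1,\dots,\alpha_h)$ and $\mathbf E$ is the $n\times h$ matrix of lagged errors. The entries of $\mathbf E$ are independent.

Let $I$ be a set of rows retained in *Bounds* or, conditionally on $H_0$, in *Thinning*(ii). We may assume $|I|=n-o(n)$ and $\lambda_{\min}(\tilde{\mathbf X}_I'\tilde{\mathbf X}_I)\ge cn$. Let $\tilde{\mathbf M}$ be the annihilator of $\tilde{\mathbf X}_I$. Its trace is at least $cn$.

By Whittle (1960), a centred quadratic form in the errors has $L^p$ norm at most $C_p$ times the Frobenius norm of its matrix. Outside an event of negligible probability, we therefore have $\|\mathbf E\|\le C\sqrt n$ and $\mathbf E_I'\tilde{\mathbf M}\mathbf E_I\succeq cn\mathbf I$. For a unit vector $b$, it follows that

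$$\|\mathbf X_Ib\|\ge\sqrt n\,\max\{c\|\mathbf A'b\|,\ c-C\|\mathbf A'b\|\}.$$

The maximum is bounded away from zero. This proves *Bounds* and *Thinning*(ii).

For *Thinning*(i), the assumptions give $\|\beta\|\lesssim1$, and again only $j\le\log T$ matters. With $\tilde{\mathbf S}=\tilde{\mathbf X}'\tilde{\mathbf X}/n$,

$$x_t'\mathbf S^jb=(x_t-\tilde x_t)'\mathbf S^jb+\tilde x_t'\tilde{\mathbf S}^jb+\sum_{i<j}\tilde x_t'\tilde{\mathbf S}^i(\mathbf S-\tilde{\mathbf S})\mathbf S^{j-1-i}b .$$

The first term is $\lesssim C^j$, and the second is bounded by assumption. Each vector $(\mathbf S-\tilde{\mathbf S})\mathbf S^{j-1-i}b$ is a combination of the columns of $\mathbf A$ and $\tilde{\mathbf X}'\mathbf E/n$, with coefficients $\lesssim C^j$. The entries of $\tilde x_t'\tilde{\mathbf S}^i\mathbf A$ are bounded by assumption. The entries of $\tilde x_t'\tilde{\mathbf S}^i\tilde{\mathbf X}'\mathbf E/n$ are linear forms in independent errors, with non-random coefficients of norm at most $C^{i+1}$. By the proof of Lemma 1, they are $\lesssim C^{i+1}$. ∎

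*Proof of Proposition 2.* Let $m=h+1$, $T=2mG$ with $G$ even, $K=G/2+1$, $\beta=0$ and $r=e_1$. Let the $\varepsilon_t$ and $\sigma_t$ be random signs and let $\zeta_1,\dots,\zeta_G\sim N(0,\mathbf I_{G/2})$, all independent. Divide the sample into $G$ groups of $2m$ consecutive periods. Let $J_i$ be the first half of group $i$. For $t\in J_i$, set

$$x_t=\Big(0,\ \sigma_t\prod_{s\in J_i,\,s<t}\varepsilon_s\cdot\zeta_i'\Big)',\qquad x_{t+m}=\Big(1,\ \sigma_t\prod_{s\in J_i,\,s>t}\varepsilon_s\cdot\zeta_i'\Big)'.$$

We first check the assumptions. Each regressor involves only the previous $h$ errors, so *Window Exogeneity* holds. For $b=(b_1,b_2')'$, a complete group contributes between $1/3$ and $3$ times $b_1^2+(\zeta_i'b_2)^2$ to $\|\mathbf X_{(v)}b\|^2$. The net argument of Theorem 4, applied to the $\zeta_i$, gives *Bounds* and *Thinning*(ii). The groups are independent, so Lemma 6 gives *Thinning*(i).

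Let $\mathbf P$ be the $G\times G$ hat matrix of the $\zeta_i$, and let $\Pi_i=\prod_{s\in J_i}\varepsilon_s$. Fix a subsample $v$ and let $t_i$ be its period in $J_i$. Let $d_i$ be the sign multiplying $\zeta_i$ in $x_{t_i+m}$, and put $f=\mathbf Pd/2$. The signs $d_i$ are independent across groups and subsamples, and independent of the errors and of $\mathbf P$. The Frisch–Waugh–Lovell theorem gives

$$r'\hat\beta_{(v)}=\frac{A+B_v}{G-d'f},\qquad A=-\frac12\sum_i\mathbf P_{ii}\Pi_i,$$

$$B_v=-\frac12\sum_{i\ne j}\mathbf P_{ij}\Pi_id_id_j+\sum_i(1-d_if_i)\varepsilon_{t_i+m}.$$

The denominator lies in $[G/2,G]$ and equals $3G/4+O_p(\sqrt G)$. Its inverse is the conditional variance of $r'\hat\beta_{(v)}$. The interval therefore has half-width at most $2z_{1-\alpha/2}/\sqrt{mG}$.

The term $A$ is the same in every subsample. The variables $A,B_1,\dots,B_m$ are centred and pairwise uncorrelated, and $\mathbb EB_v^2\le G$. With $\bar B=m^{-1}\sum_vB_v$,

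$$\sqrt G(\hat\theta-\theta)=\tfrac43(A+\bar B)/\sqrt G+o_p(1).$$

Chebyshev's inequality gives $\mathbb P[|\bar B|>m^{-1/3}\sqrt G]\le m^{-1/3}$. Given $\mathbf P$, the variable $A$ is a sum of independent bounded terms, with variance at least $G/16$ because $\operatorname{tr}\mathbf P=G/2$. The Berry–Esseen theorem gives $\mathbb P[|A|\le s\sqrt G]\le Cs+o(1)$ with an absolute constant $C$. Taking $s$ to be a multiple of $m^{-1/3}$ that depends only on $\alpha$ proves the coverage bound.

Finally, the errors in the second halves of the groups are independent of everything else. Since $\|f\|\le\sqrt G/2$, their weights in $W$ have sum of squares at least $c$. By Lemma 4, the largest weight tends to zero. The Berry–Esseen theorem, applied conditionally on all other variables, gives *Nondegeneracy*. ∎
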